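\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathrm{e}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sech}{sech}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}

\begin{document}
\title{A short proof of a corrected stability criterion for the lagged interaction of mining and processing industries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quasi-polynomial $(z^2+c_1)\E^{2z}+c_2z\E^z+c_3$ with positive coefficients governs the linear stability of a delay model of two industries. Kirjanen, Malafeyev and Redinskikh stated two sufficient conditions, Assertions A and B, for its roots to lie in the open left half-plane. A necessary and sufficient condition is proved here in about a page, using only the residue theorem and the maximum modulus principle. The sufficiency of Assertion A follows in a few lines. Assertion B, read as in the original proof, is not sufficient. A counterexample is given, and the two missing inequalities are found. All lags for which the linearized model is asymptotically stable are obtained in closed form.
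\end{abstract}

\section{Introduction}

Let $P$ be the amount of raw material produced by a mining industry, and let $Q$ measure the size of the industry that processes it. Raw material promotes processing, processing uses it up, and each industry restrains its own growth after a lag $h>0$. In \cite{KMR} this is modelled by the system
\begin{equation}\label{model}
\begin{aligned}
P'(t)&=\bigl(a-eP(t-h)-bQ(t)\bigr)P(t),\\
Q'(t)&=\bigl(-c+dP(t)-fQ(t-h)\bigr)Q(t),
\end{aligned}
\end{equation}
where $a,b,c,d,e,f>0$. When $ad>ce$ there is a positive equilibrium
\begin{equation}\label{equil}
P^*=\frac{af+bc}{bd+ef},\qquad Q^*=\frac{ad-ce}{bd+ef}.
\end{equation}

The aim of this note is a simpler proof of the main result of \cite{KMR}, its Theorem 1, on the characteristic roots at this equilibrium. One case of that theorem, II.3.2, is false, so the theorem needs a correction. We prove a criterion that is necessary and sufficient for all positive coefficients. It yields the valid cases with their hypotheses unchanged, and it shows exactly what must be added in the false one.

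The proof in \cite{KMR} rests on the criteria of Pontryagin \cite{Pon} and Hermite--Biehler. It counts the roots of a transcendental equation and examines their possible orderings. A related model of two competitors was treated in \cite{Kir}. The linear system with equal delayed diagonal coefficients was settled in \cite{Mat}, and that result was extended in \cite{SF} by following the roots across the imaginary axis. Stability switches caused by diagonal delays are also the subject of \cite{HM}. Criteria for three-parameter systems of two delay equations were obtained by D-subdivision in \cite{Mul}. The formulas below have not been compared with those of \cite{HM,Mul}, and no priority is claimed for the stability region itself.

Our argument uses a classical idea: stability corresponds to positive residues in the quotient of the odd and even parts. For polynomials see \cite[Theorem 72]{Bar}; for entire functions see Chebotarev and Meiman \cite{CM} and Levin \cite[Chapter VII]{Lev}. No result of that theory is assumed here. The simplification comes from dividing the quasi-polynomial by $\E^z$ first. Its even part then has explicit zeros, and all the residues are given by two formulas. No roots have to be counted, interlaced or followed as a parameter varies.

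\section{Stability criterion for the quasi-polynomial}

Put $u=eP^*$, $v=fQ^*$ and $w=bdP^*Q^*$. The linearization of (\ref{model}) at (\ref{equil}) has the characteristic equation $(\lambda+u\E^{-\lambda h})(\lambda+v\E^{-\lambda h})+w=0$. With $z=\lambda h$ it becomes
\begin{equation}\label{H}
H(z)=(z^2+c_1)\E^{2z}+c_2z\E^z+c_3=0,
\end{equation}
where $c_1=wh^2$, $c_2=(u+v)h$ and $c_3=uvh^2$. In this section $c_1,c_2,c_3$ are arbitrary positive numbers. We call $H$ \emph{stable} if all its roots have negative real parts, and we write
\begin{gather*}
\omega=\sqrt{c_1+c_3},\qquad \gamma=c_2\omega-2c_3\sin\omega,\\
q(s)=s^2-c_2s+c_3-c_1,\qquad S=\tfrac{\pi}{2}+2\pi\mathbb Z.
\end{gather*}

\begin{theorem}\label{main}
Let $c_1,c_2,c_3>0$. Then $H$ is stable if and only if
\begin{equation}\label{crit}
\gamma\cos\omega>0\qquad\text{and}\qquad (s^2-\omega^2)\,q(s)>0\quad\text{for all }s\in S.
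\end{equation}
\end{theorem}

This is a finite test, since $s^2-\omega^2$ and $q(s)$ are both positive for $|s|>\omega+c_2$.

\begin{proof}
We have $\E^{-z}H=U+V$, with even and odd parts
\[
U(z)=(z^2+\omega^2)\cosh z,\qquad V(z)=(z^2+c_1-c_3)\sinh z+c_2z.
\]
On the imaginary axis $U$ is real and $V$ is purely imaginary. The zeros of $U$ are $\pm i\omega$ and $\pm is$ for $s\in S$, and
\begin{equation}\label{values}
\begin{aligned}
V(i\omega)&=i\gamma, &\qquad U'(i\omega)&=2i\omega\cos\omega,\\
V(is)&=-iq(s), & U'(is)&=-i(s^2-\omega^2).
\end{aligned}
\end{equation}
Since $V$ and $U'$ are odd, (\ref{crit}) says precisely that \emph{every zero $p$ of $U$ is simple and $r_p=V(p)/U'(p)$ is positive.} The numbers $r_p$ are then the residues of the odd function
\[
R(z)=\frac{V(z)}{U(z)}=\tanh z+\frac{c_2z\sech z-2c_3\tanh z}{z^2+\omega^2}.
\]

\textbf{Sufficiency.} Assume (\ref{crit}). Then $U$ and $V$ have no common zero, so $H$ has no root on the imaginary axis.

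For a positive integer $N$, let $\Gamma_N$ be the boundary of the square with vertices $N\pi(\pm1\pm i)$. On it $|\cosh(x+iy)|^2=\sinh^2x+\cos^2y\ge1$. Hence $|\sech|\le1$ and $|\tanh|^2\le2$ there, and $R$ is bounded on $\Gamma_N$ uniformly for large $N$.

Fix $z$ with $\re z>0$. The integral of $zR(\zeta)/(\zeta^2-z^2)$ over $\zeta\in\Gamma_N$ is $O(1/N)$. The integrand has residue $R(z)/2$ at each of the points $\pm z$, and residue $zr_p/(p^2-z^2)$ at each zero $p$ of $U$. Therefore
\[
R(z)=\lim_{N\to\infty}\sum_{|p|<N\pi}\frac{r_p}{2}\left(\frac1{z-p}+\frac1{z+p}\right).
\]
Every term has positive real part, because $r_p>0$ and $p$ is imaginary. Thus $R(z)\ne-1$, and $H(z)=\E^zU(z)\bigl(1+R(z)\bigr)\ne0$.

\textbf{Necessity.} Assume that $H$ is stable. The function
\[
W(z)=\frac{U(z)-V(z)}{U(z)+V(z)}
=\frac{(z^2+c_1)\E^{-2z}-c_2z\E^{-z}+c_3}{z^2+c_1+c_2z\E^{-z}+c_3\E^{-2z}}
\]
is holomorphic for $\re z\ge0$, and equals $\E^{-2z}+O(1/|z|)$ there as $|z|\to\infty$. It has modulus $1$ on the imaginary axis. The maximum modulus principle on large half-discs gives $|W|\le1$. For $\re z>0$ this means $|1-R|\le|1+R|$, that is, $\re R\ge0$.

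Let $p$ be a zero of $U$ of multiplicity $k$. Since $H(p)\ne0$, we have $V(p)\ne0$, so $R(z)\sim r(z-p)^{-k}$ near $p$ with $r\ne0$. Approaching $p$ along rays in the right half-plane gives $\re(r\E^{-ik\theta})\ge0$ for all $|\theta|<\pi/2$. This forces $k=1$ and $r>0$, which is (\ref{crit}).
\end{proof}

We now write the hypotheses of \cite[Theorem 1]{KMR} in this notation. Suppose that $c_1<4\pi^2$ and $c_1\ne\pi^2$, and let $J$ be the open interval between $\sqrt{c_1}$ and $\pi$. The function
\[
\varphi(y)=\frac{2(y^2-c_1)\sin y}{y}
\]
is positive on $J$ and vanishes at its ends. On $J$ we also have
\[
(\log\varphi)''=\frac1{y^2}-\frac1{\sin^2y}-\frac1{(y-\sqrt{c_1})^2}-\frac1{(y+\sqrt{c_1})^2}<0.
\]
So $\varphi$ rises to a single maximum and then falls. The maximum is at the root of $\tan y=y(c_1-y^2)/(c_1+y^2)$, and conditions I.2 and II.2 of \cite{KMR} say that $c_2<\max_J\varphi$. The equation $\varphi(y)=c_2$ then has two roots $y_1<y_2$ in $J$, and within $J$ we have $\varphi>c_2$ exactly between them. The two assertions, with their original case numbers, are as follows.

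\medskip\noindent
\textbf{Assertion A:} $c_1<\pi^2$, $c_2<\max_J\varphi$, and one of

I.3.1. $\omega<y_1<\pi/2$ and $q(\pi/2)>0$;

I.3.2. $\pi/2<y_1<\omega<y_2$ and $q(\pi/2)<0$.

\medskip\noindent
\textbf{Assertion B:} $\pi^2<c_1<4\pi^2$, $c_2<\max_J\varphi$, and one of\footnote{The cases are alternatives, as in the proof in \cite{KMR}. Item II.3.1 is misprinted in Theorem 1 there; we take the range $(\pi,3\pi/2)$ from its proof and from Theorem 2 of that paper. If $y_1<\omega<y_2$ were instead required whenever $y_1,y_2\in J$, no positive coefficients would satisfy Assertion B, and part (A) of the corollary would be the entire theorem.}

II.3.1. $y_1<\omega<y_2<3\pi/2$ and $q(\pi/2)<0$;

II.3.2. $3\pi/2<y_2<\omega$ and $q(-3\pi/2)<0$.

\begin{corollary}
Let $c_1,c_2,c_3>0$.

\textup{(A)} Under Assertion A, $H$ is stable.

\textup{(B)} Under Assertion B, $H$ is stable if and only if $\gamma>0$ and $q(5\pi/2)>0$, that is,
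\begin{equation}\label{extra}
c_2\omega>2c_3\sin\omega\qquad\text{and}\qquad c_1+\frac{5\pi}{2}c_2<c_3+\frac{25\pi^2}{4}.
\end{equation}
\end{corollary}

\begin{proof}
Note that $\gamma=\omega\bigl(c_2-\varphi(\omega)\bigr)$. Also $q(s)\ge q(|s|)$, and $q(t)/t=t-c_2+(c_3-c_1)/t$ increases for $t\ge\omega$. Hence
\begin{equation}\label{tail}
t\ge\omega\ \text{ and }\ q(t)>0\quad\Longrightarrow\quad q(s)>0\ \text{ for all }|s|\ge t.
\end{equation}

\textbf{Proof of (A).} In both cases $\omega\in J$. In case I.3.1, $\gamma$ and $\cos\omega$ are positive. Every $s\in S$ has $|s|\ge\pi/2>\omega$, so (\ref{tail}) with $t=\pi/2$ gives (\ref{crit}).

In case I.3.2, $\gamma$ and $\cos\omega$ are negative. The only point of $S$ in $[-\omega,\omega]$ is $\pi/2$, where $q<0$. The other points are covered by (\ref{tail}) with $t=\omega$, since $q(\omega)=2c_3-c_2\omega\ge-\gamma>0$.

\textbf{Proof of (B).} Case II.3.1 cannot occur, because $y_2<\sqrt{c_1}<\omega$. In case II.3.2, the inequality $q(-3\pi/2)<0$ gives $c_3<c_1-9\pi^2/4<7\pi^2/4$. Thus $3\pi/2<\omega<5\pi/2$ and $\cos\omega>0$. The points of $S$ in $[-\omega,\omega]$ are $\pi/2$ and $-3\pi/2$, and $q(\pi/2)<q(-3\pi/2)<0$. All other points have $|s|\ge5\pi/2$. By (\ref{tail}), condition (\ref{crit}) reduces to $\gamma>0$ and $q(5\pi/2)>0$.
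\end{proof}

\noindent\textbf{Neither inequality in (\ref{extra}) can be omitted.} Assertion B holds as soon as $c_1<4\pi^2$ and $q(-3\pi/2)<0$. Indeed, then $3\pi/2\in J$ and $\varphi(3\pi/2)>2c_2$, so $3\pi/2<y_2<\sqrt{c_1}<\omega$. Take
\[
c_1=3.9\,\pi^2,\qquad c_2=0.96\,\pi,\qquad c_3=0.05\,\pi^2.
\]
Here $q(-3\pi/2)=-0.16\,\pi^2$, so Assertion B holds, and $\gamma>0$. But direct substitution gives
\[
H(5\pi i/2)=(6.25-3.9-2.4+0.05)\,\pi^2=0.
\]
The proof of Assertion B in \cite{KMR} checks signs only at frequencies up to $2\pi$, and so misses this root. The triple $(c_1,c_2,c_3)=(39,1,10)$ satisfies Assertion B and $q(5\pi/2)>0$, but has $\gamma=7-20\sin7<0$.

\section{Criterion for stable joint operation of the two industries}

We return to system (\ref{model}). We use the principle of linearized stability for retarded equations with a continuously differentiable right-hand side \cite[Chapter VII]{DGVW}. It states that an equilibrium is locally asymptotically stable if all characteristic roots have negative real parts, and unstable if some root has positive real part. With $u,v,w$ as in Section 2, put
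\[
\mu_\pm=\tfrac12\Bigl(u+v\pm\sqrt{(u-v)^2+4w}\Bigr).
\]
These numbers do not depend on $h$.

\begin{theorem}\label{lags}
Let $a,b,c,d,e,f,h>0$ and $ad>ce$. All characteristic roots at $(P^*,Q^*)$ have negative real parts if and only if, for some integer $m\ge0$,
\begin{equation}\label{window}
\mu_-h<\frac\pi2-2\pi m\qquad\text{and}\qquad\mu_+h<\frac\pi2+2\pi m.
\end{equation}
In that case the equilibrium of \textup{(\ref{model})} is locally asymptotically stable.
\end{theorem}

\begin{proof}
Here $c_2=(u+v)h\ge2\sqrt{c_3}$, so $c_2\omega>2c_3$. Hence $\gamma>0$ and $q(\omega)<0<q(-\omega)$. Since $q(s)=(s-\mu_-h)(s-\mu_+h)$, we get
\begin{equation}\label{order}
-\omega<\mu_-h<\omega<\mu_+h.
\end{equation}
Thus (\ref{crit}) says that $|\omega-2\pi m|<\pi/2$ for some integer $m\ge0$, and that $S$ meets neither $[-\omega,\mu_-h]$ nor $[\omega,\mu_+h]$. For such an $m$, the first points of $S$ to the right of $-\omega$ and $\omega$ are $\pi/2-2\pi m$ and $\pi/2+2\pi m$. The condition on the two segments is therefore (\ref{window}). Conversely, (\ref{window}) and (\ref{order}) already imply $|\omega-2\pi m|<\pi/2$. Theorem \ref{main} and the linearization principle complete the proof.
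\end{proof}

Two examples show that Theorem 2 of \cite{KMR}, on the nonlinear system, also needs correction. In both, $h=1$ and $P^*=Q^*=1$.

First take $(a,b,c,d,e,f)=(16,\,13,\,2.8,\,3,\,3,\,0.2)$. Then $(c_1,c_2,c_3)=(39,\,3.2,\,0.6)$ and $q(s)=(s+4.8)(s-8)$. Assertion B holds, but $q(5\pi/2)<0$, so $H$ is not stable. By (\ref{values}), $U$ and $V$ have no common zero, so $H$ has no imaginary root. It therefore has a root with positive real part, and the equilibrium is unstable.

Next, for an integer $m\ge1$, take $e=f=1$, $b=d=2\pi m$, $a=b+1$ and $c=d-1$. Then $\mu_\pm=1\pm2\pi m$, so (\ref{window}) holds, while $c_1=4\pi^2m^2$. Stability is thus possible for arbitrarily large $c_1$, although \cite{KMR} excludes $c_1>4\pi^2$.

\section{Conclusions}

\hspace*{\parindent}1. For positive coefficients, the quasi-polynomial (\ref{H}) is stable exactly when (\ref{crit}) holds. The sufficiency of this condition takes one contour integral.

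2. Assertion A of \cite{KMR} implies stability as stated. In Assertion B the first case is empty, and the second gives stability exactly when (\ref{extra}) is added.

3. For positive parameters with $ad>ce$, the balance between the two industries is locally asymptotically stable for every lag $0<h<\pi/(2\mu_+)$.

4. Under the same assumptions, the only other lags for which the linearization is asymptotically stable form the intervals
\[
\frac{(4m-1)\pi}{2|\mu_-|}<h<\frac{(4m+1)\pi}{2\mu_+}.
\]
Here $m$ runs over the positive integers, if any, with $4m(u+v)<\sqrt{(u-v)^2+4w}$. This inequality forces $\mu_-<0$, that is, $bd>ef$.

\end{document}
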